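\documentclass[english]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx,babel}

\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\gord}{\mathrm{ord}^{\mathrm{g}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{The Cost of Deep Hierarchical Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A structured Haar scattering of depth $J$ is a contraction of signals of size $d=2^J$, invariant to the permutations of a binary tree. We determine how well any representation with these two properties can separate signals, at every resolution, up to a constant in the exponent. Signals whose orbits are at distance at least $\epsilon$ can be separated with a distortion $\exp\Theta(J\log\log M/\log M)$, where $M=16+J/\log(1/\epsilon)$, and this is optimal. At a fixed resolution, the cost of invariance is thus $d^{\Theta(\log\log\log d/\log\log d)}$. It is subexponential in the depth, whereas a layerwise analysis gives $\sqrt d$. The bound is reached with multiplicative gates. Without gates, a scattering of arbitrary width needs an order proportional to $J$ to separate distant signals. With gates, an order proportional to $J/\log M$ is necessary and sufficient.

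\medskip\noindent
deep learning, scattering transform, Haar wavelet, invariant representation, metric embedding, nested distance

\noindent
Math Subject Classification: 68T07, 68R12, 46B85, 42C40
\end{abstract}

\section{Introduction}

Deep networks build invariants progressively, by pooling small groups of coefficients with contractive operators. Contractions guarantee stability, but they also bring together signals that a classifier may need to distinguish. If each layer loses a constant factor, then differences between signals may become exponentially small with the depth. A basic question is whether this loss is a defect of particular architectures, or a price that every stable invariant must pay.

Cheng, Chen and Mallat \cite{CCM} introduced Haar scattering networks, a simple version of scattering transforms \cite{Mallat}, as a model in which such questions can be studied. A structured Haar scattering is invariant to the permutations which preserve a hierarchy of pairs. They optimize its average discriminability over a training set, and they recover lost information by combining several hierarchies. We keep one hierarchy, with its full invariance, and ask for the best discriminability that any contractive representation can guarantee.

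Section \ref{sec:2} states the answer. The distance between signals up to tree permutations is an iterated transport distance. Versions of it appear in the theory of dyadic filtrations \cite{Vershik}, in stochastic optimization \cite{PP} and in the analysis of graph networks \cite{CJ}. Symmetrizing one pair of vectors has an optimal distortion $\sqrt2$ \cite{CIM,BDMQV}, so $J$ layers cost at most $2^{J/2}$. To our knowledge, no subexponential bound was known, even for signals at a macroscopic distance. Such a bound is false for general permutation groups, as shown by the code quotients of Khot and Naor \cite{KN}. We prove that for a binary hierarchy the optimal distortion at a fixed resolution is $\exp\Theta(J\log\log J/\log J)$. An exponential loss occurs only for signals which are already exponentially close.

Section \ref{sec:3} constructs a representation which reaches this bound. It iterates averages along the branches of the tree, with weights computed from lower order coefficients. These gated coefficients are closely related to the adapted functions of Hoover and Keisler \cite{HK}, which have been used to define features of stochastic processes \cite{BLO}. Identifying a process exactly requires as many iterations as time steps, up to an additive constant \cite[Theorem 6.1]{BBP}. We show with an entropy argument that $O(J/\log J)$ iterations identify a binary tree approximately. The saving of this logarithm is what removes the exponential loss.

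Section \ref{sec:4} proves that no representation does better, whether it is learned or predefined. The proof uses the Fourier method of \cite{KN}. It shows that a discriminating frequency must spread over many branches of the tree. A similar mechanism, with tagged leaves, is used in the recent lower bounds for edit distance \cite{OAI}, which match the recursive embedding of \cite{OR}. Here the signals must also remain macroscopically far apart through all layers. This is obtained with codes of Calderbank--Shor--Steane type \cite{CS,Steane}, whose symbols are spread across successive depths.

The same analysis determines the scattering order which is needed for discrimination. Haar coefficients of high order have a small energy and are discarded in \cite{CCM}. We exhibit distant signals which have the same coefficients up to an order close to $J/3$, for any choice of non-linearities. All results are worst case and asymptotic, and constants are not optimized. Logarithms are in base $2$.

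\section{Hierarchical Invariant Representations}\label{sec:2}

\subsection{Contractions and distortion}

We consider signals $x\in[0,1]^d$ with $d=2^J$, and the normalized norm $\|x\|^2=d^{-1}\sum_v|x(v)|^2$. A hierarchical pairing identifies the indices with binary addresses $v\in\{0,1\}^J$, which are the leaves of a tree. Let $G_J$ be the group generated by exchanging the two subtrees below a node. It has $2^{d-1}$ elements. A map $g$ belongs to $G_J$ if and only if each bit of $v+g(v)$, computed modulo $2$, depends only on the earlier bits of $v$. The distance between orbits is
\[
D(x,y)=\min_{g\in G_J}\|x-y\circ g\|.
\]
A map $\Phi$ into a Hilbert space is invariant and contractive if and only if
\begin{equation}\label{eq:contr}
\|\Phi x-\Phi y\|\le D(x,y)\quad\text{for all }x,y\in[0,1]^d.
\end{equation}
We say that it has a distortion $K$ at the resolution $\epsilon$ if moreover
\begin{equation}\label{eq:discr}
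\|\Phi x-\Phi y\|\ge D(x,y)/K\quad\text{whenever }D(x,y)\ge\epsilon .
\end{equation}
We denote by $K_J(\epsilon)$ the infimum of $K$ over all such maps, with no constraint on their dimension or their computation.

This constant measures how well one representation can serve all invariant learning tasks. If $f$ is $1$-Lipschitz for $D$, then $\tilde f(z)=\inf_y\,(f(y)+K\|z-\Phi y\|)$ is $K$-Lipschitz and $|f-\tilde f\circ\Phi|\le\epsilon$. Conversely, if each function $D(\cdot,y)$ is approximated within $\epsilon/4$ by a $K$-Lipschitz function of $\Phi$, then (\ref{eq:discr}) holds with $2K$.

A structured Haar scattering iterates $(\alpha,\beta)\mapsto(\alpha+\beta,|\alpha-\beta|)$ on each coordinate of two paired rows. After normalization it satisfies (\ref{eq:contr}), but not (\ref{eq:discr}). The periodic signals of periods $(0,2,2,2)/3$ and $(1,1,1,3)/3$ have the same scattering, although their distance is $1/3$. The following proposition corrects this with a vector modulus. It iterates a known embedding \cite{CIM,BDMQV}.

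\begin{proposition}\label{prop:layer}
For all $\epsilon>0$ we have $K_J(\epsilon)\le2^{J/2}$.
\end{proposition}

\begin{proof}
Let $\psi(z)=z\otimes z/(\sqrt2\|z\|)$ and $\psi(0)=0$. Suppose that $z,z'$ have norms $r,r'$ and that $|\langle z,z'\rangle|=rr't$ with $0\le t\le1$. Then
\[
2\|\psi(z)-\psi(z')\|^2=r^2+r'^2-2rr't^2,\qquad
\delta^2:=\min_\pm\|z\pm z'\|^2=r^2+r'^2-2rr't ,
\]
which gives $\delta^2/2\le\|\psi(z)-\psi(z')\|^2\le\delta^2$. Starting from the signal values, we merge the vectors $\alpha,\beta$ of two sibling nodes into $\big(\frac{\alpha+\beta}2,\psi(\frac{\alpha-\beta}2)\big)$. The squared distance between two outputs is between $1/2$ and $1$ times
\[
\tfrac12\min\big(\|\alpha-\alpha'\|^2+\|\beta-\beta'\|^2,\ \|\alpha-\beta'\|^2+\|\beta-\alpha'\|^2\big).
\]
Since $D^2$ is computed by this same recursion, the result follows by induction.
\end{proof}

The factor $\sqrt2$ cannot be improved for one layer on vectors. Our main theorem shows that these losses accumulate at an exponential rate only at very fine resolutions.

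\begin{theorem}\label{thm:main}
There exist absolute constants $C_1,C_2,J_0>0$ such that for all $J\ge J_0$ and $0<\epsilon\le1/20$,
\begin{equation}\label{eq:main}
C_1\,J\,\frac{\log\log M}{\log M}\ \le\ \log K_J(\epsilon)\ \le\ C_2\,J\,\frac{\log\log M}{\log M}
\qquad\text{with}\quad M=16+\frac{J}{\log(1/\epsilon)} .
\end{equation}
\end{theorem}

The upper bound is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}. If $\epsilon$ is fixed, or more generally if $\epsilon\ge2^{-\sqrt J}$, then
\[
K_J(\epsilon)=d^{\,\Theta(\log\log\log d/\log\log d)} .
\]
This is smaller than any power of the dimension and larger than any power of the depth. For a sequence of resolutions $\epsilon_J\le1/20$, we have $K_J(\epsilon_J)=d^{o(1)}$ if and only if $\epsilon_J=d^{-o(1)}$.

\subsection{Plain and gated scattering order}

It is convenient to write orbits as unordered trees. Given an alphabet $\T_0$, let $\T_{j+1}$ be the set of unordered pairs $\{A,B\}$ of elements of $\T_j$, which may be equal. A labeling of $\{0,1\}^j$ up to the action of $G_j$ is an element of $\T_j$, which we call a tree of height $j$. A \emph{descent} from $T\in\T_j$ is a random sequence $T=T_j,T_{j-1},\dots,T_0$, where $T_l$ is one of the two children of $T_{l+1}$, chosen by a fair coin. The other child is written $T_l^*$.

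A coefficient of order $0$ is an average $T\mapsto\E\,\phi(T_0)$. A \emph{plain} coefficient of order $i+1$ is either a plain coefficient of order $i$, or has the form
\[
T\mapsto\E\,\phi\big(S(T_l),S(T_l^*)\big)
\]
for one height $l<j$, where $S$ is a finite vector of plain coefficients of order $i$. The real functions $\phi$ are arbitrary. Up to normalization, Haar scattering coefficients of order $i$ are plain coefficients of order $i$, obtained with $\phi(\alpha,\beta)=|\alpha-\beta|$.

A \emph{gated} coefficient of order $i+1$ may combine all heights:
\[
T\mapsto\E\,\phi\Big(\big(S_l(T_l),S_l(T_l^*)\big)_{l<j}\,,\,T_0\Big),
\]
where each $S_l$ is a finite vector of gated coefficients of order $i$. This class includes the plain coefficients of order $i+1$ and the gated coefficients of order $i$. When $\phi$ is a product, the coefficient is computed by a linear recursion
\[
f_{l+1}(\{A,B\})=\tfrac12\,\phi_l\big(S_l(A),S_l(B)\big)f_l(A)+\tfrac12\,\phi_l\big(S_l(B),S_l(A)\big)f_l(B),
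\]
in which lower order coefficients act as multiplicative gates.

Let $\ord_J(\epsilon)$ be the smallest $i$ such that any two signals with $D(x,y)\ge\epsilon$ differ on some plain coefficient of order $i$. We define $\gord_J(\epsilon)$ in the same way with gated coefficients. The next theorem shows that gates reduce the order by a factor proportional to $\log M$.

\begin{theorem}\label{thm:order}
The constants of Theorem \ref{thm:main} can be chosen so that, under the same hypotheses,
\[
\frac J3-\log J\le\ord_J(\epsilon)\le J
\qquad\text{and}\qquad
C_1\frac J{\log M}\le\gord_J(\epsilon)\le C_2\frac J{\log M}.
\]
\end{theorem}

The bound $\ord_J(\epsilon)\le J$ is an induction on the height. If $S$ separates the children of a finite family of trees, then indicator functions $\phi$ of unordered pairs separate these trees. The gated upper bound is proved in Section \ref{sec:upper}, and both lower bounds in Appendix \ref{app:order}.

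\section{Gated Scattering Hashes}\label{sec:3}

We first consider a finite alphabet. The distance $\rho(T,T')$ between two trees is the smallest proportion of leaves on which they differ, over all tree permutations. It is $0$ or $1$ at height $0$, and
\begin{equation}\label{eq:rho}
\rho(\{A,B\},\{A',B'\})=\tfrac12\min\big(\rho(A,A')+\rho(B,B'),\ \rho(A,B')+\rho(B,A')\big).
\end{equation}
We construct a random function of a tree, called a hash, which rarely separates close trees and often separates distant ones. No bound will depend on the size of the alphabet. We fix an integer $m\ge4$ and set
\[
W=2^m,\qquad\lambda=7m,\qquad N=\lceil48\,W/m\rceil .
\]

\subsection{Construction and stability}

We use a standard correlated sampling \cite{Broder,KT}. Let $(\eta_z)$ be independent exponential variables of mean $1$, indexed by a finite set. For any probability $P$ on this set, the \emph{selector} $\sigma(P)=\arg\min_z\eta_z/P(z)$ has the law $P$. It satisfies
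\begin{equation}\label{eq:sel}
\TV(P,P')\le\Pr[\sigma(P)\ne\sigma(P')]\le2\,\TV(P,P'),
\end{equation}
where $\TV(P,P')=\frac12\sum_z|P(z)-P'(z)|$. The first inequality holds for any coupling. For the second, both selectors return a point $z$ of the common support with probability
\[
\Big(\sum_{z'}\max\Big(\frac{P(z')}{P(z)},\frac{P'(z')}{P'(z)}\Big)\Big)^{-1}\ge\frac{\min(P(z),P'(z))}{1+\TV(P,P')},
\]
and the sum over $z$ is at least $1-2\,\TV(P,P')$.

The random hash $H_{i,j}$ of rank $i$ on $\T_j$ is defined by induction on $i$. The hashes $H_{0,j}$ are constant. A \emph{family of rank $i$} is a sequence $h=(h_l)_{l<j}$ of independent hashes, where $h_l$ has the law of $H_{i,l}$. The \emph{record} of a descent from $T\in\T_j$ is
\[
\Big(\big(h_{j-1}(T_{j-1}),h_{j-1}(T_{j-1}^*)\big),\ \dots,\ \big(h_0(T_0),h_0(T_0^*)\big),\ T_0\Big).
\]
We write $P^h_T$ for its law when $h$ is fixed. We draw independently a copy of $H_{i,j}$, families $h^1,\dots,h^\lambda$ of rank $i$, and selectors $\sigma_1,\dots,\sigma_\lambda$, and we set
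\[
H_{i+1,j}(T)=\Big(H_{i,j}(T),\ \sigma_1(P_T^{h^1}),\ \dots,\ \sigma_\lambda(P_T^{h^\lambda})\Big).
\]
Once all random choices are fixed, an induction shows that $T\mapsto P_T^h(z)$ is a gated coefficient of order $i$ if $h$ has rank $i$, and that $H_{i+1,j}$ is a function of finitely many such coefficients.

For $T,T'\in\T_j$ and a family $h$ of rank $i$, let
\[
u_i(T,T')=\Pr[H_{i,j}(T)\ne H_{i,j}(T')],\qquad\tau_i(T,T')=\E_h\,\TV(P^h_T,P^h_{T'}).
\]
At height $0$ we have $\tau_i=\rho$. A hash of rank $i+1$ contains a hash of rank $i$, so $\tau_i\le\tau_{i+1}$. Independence and (\ref{eq:sel}) give
\begin{equation}\label{eq:u}
u_{i+1}\le u_i+2\lambda\tau_i
\qquad\text{and}\qquad
1-u_{i+1}\le(1-u_i)(1-\tau_i)^\lambda .
\end{equation}
The following proposition shows that each rank costs a factor which is polynomial in $m$, and each layer a factor close to $1$.

\begin{proposition}\label{prop:stab}
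For all $T,T'\in\T_j$,
\[
u_i(T,T')\le L_{i,j}\,\rho(T,T')\qquad\text{with}\quad L_{i,j}=(1+28m^2)^i\,(1+1/m)^j.
\]
\end{proposition}

\begin{proof}
This holds for $i=0$ since $u_0=0$. Suppose that it holds at rank $i$ for all heights. We couple the descents from $T$ and $T'$ by following an optimal matching in (\ref{eq:rho}) at each step. For every $l<j$, both $\rho(T_l,T_l')$ and $\rho(T_l^*,T_l'^*)$ then have the expected value $\rho(T,T')$. A union bound over the entries of the records gives
\[
\tau_i(T,T')\le\Big(1+2\sum_{l<j}L_{i,l}\Big)\rho(T,T')\le2m\,L_{i,j}\,\rho(T,T').
\]
We conclude with (\ref{eq:u}), because $4\lambda m=28m^2$.
\end{proof}

The number $n_{i,j}$ of records per leaf which are listed to compute $H_{i,j}$ satisfies $n_{i+1,j}\le n_{i,j}+\lambda(1+\sum_{l<j}n_{i,l})$. The same induction bounds it by $L_{i,j}$, so this constant also controls the amount of computation.

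\subsection{Discriminability with few ranks}

One may expect that each layer of the tree requires a new rank. The following theorem proves that one rank is sufficient for a number of layers proportional to $m$, if a small error is allowed.

\begin{theorem}\label{thm:hash}
Let $s\ge1$ be an integer and $k=N\,(2\lceil J/W\rceil+s)$. If $T,T'\in\T_J$ satisfy $\rho(T,T')>2^{-s}$, then $\tau_k(T,T')>1/4$ and $u_{k+1}(T,T')\ge1/2$.
\end{theorem}

The proof is in Appendix \ref{app:hash}. It aligns two trees having similar records, from the root downwards, by matching children which have the same hash. This fails because of nodes whose two children have the same hash but different record laws. The \emph{ambiguity} of a node at rank $i$ is
\[
\kappa_i(\{A,B\})=\big(1-u_i(A,B)\big)\,\tau_i(A,B).
\]
The second inequality in (\ref{eq:u}) implies that $\kappa_i(\{A,B\})\le u_{i+1}(A,B)-u_i(A,B)$, and hence
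\begin{equation}\label{eq:budget}
\sum_{i\ge0}\kappa_i(\{A,B\})\le1 .
\end{equation}
A path of $W$ nodes thus has a total ambiguity of at most $W$. Among $N$ ranks, most receive an ambiguity below $m/8$. At such a rank, we show that the alignment crosses the $W$ layers with a probability at least $W^{-1/2}/4$. This probability is small, but a failed attempt can be resumed at the next lower rank, and $N$ attempts are enough.

\subsection{From hashes to contractions}\label{sec:upper}

We now return to real signals. They are quantized and hashed, and the resulting map is regularized.

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:main} and \ref{thm:order}]
If $M\le32$, they follow from Proposition \ref{prop:layer} and from $\gord_J\le\ord_J\le J$. Suppose that $M>32$, so that $1\le\log(1/\epsilon)\le2J/M$. We choose
\[
m=\lceil\log M\rceil,\qquad s=\lceil2\log(1/\epsilon)\rceil+1 .
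\]
Then $M\le W\le2M$, and the rank in Theorem \ref{thm:hash} is $k=O(J/m)$.

Let $Qx(v)=\lfloor2x(v)/\epsilon+\zeta\rfloor$, where $\zeta$ is uniform in $[0,1)$. Two values at distance $t$ receive different symbols with a probability at most $2t/\epsilon$, and they always do if $t\ge\epsilon/2$. Hence
\[
\E_\zeta\,\rho(Qx,Qy)\le2D(x,y)/\epsilon
\qquad\text{and}\qquad
D(x,y)^2\le\epsilon^2/4+\rho(Qx,Qy).
\]
If $D(x,y)\ge\epsilon$ then $\rho(Qx,Qy)>2^{-s}$ for every $\zeta$, so $\tau_k(Qx,Qy)>0$. Some gated coefficient $P^h_{Qx}(z)$ of order $k$ thus separates $x$ from $y$, which proves that $\gord_J(\epsilon)\le k=O(J/\log M)$.

Let $Fx$ be the canonical basis vector indexed by $H_{k+1,J}(Qx)$, considered as an element of the Hilbert space of square integrable random vectors. Then $\|Fx-Fy\|^2=2\,\E_\zeta u_{k+1}(Qx,Qy)$. With $\Lambda=4L_{k+1,J}/\epsilon$, Proposition \ref{prop:stab} and Theorem \ref{thm:hash} give
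\[
\|Fx-Fy\|^2\le\Lambda\,D(x,y)\ \text{ for all }x,y,
\qquad
\|Fx-Fy\|\ge1\ \text{ if }D(x,y)\ge\epsilon .
\]
Set $\delta=1/(64\Lambda)$. Let $\mathcal N\subset[0,1]^d$ be the union of a maximal family of orbits at mutual distances at least $\delta$. On $\mathcal N$, the map $F$ is invariant and Lipschitz with constant $\sqrt{\Lambda/\delta}=8\Lambda$. Kirszbraun's theorem \cite{Kirszbraun} states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Averaging such an extension over $G_J$ gives an invariant $8\Lambda$-Lipschitz map $\tilde F$, equal to $F$ on $\mathcal N$. Every signal is within $\delta$ of $\mathcal N$, so
\[
\|\tilde Fx-Fx\|\le8\Lambda\delta+\sqrt{\Lambda\delta}=1/4 .
\]
Since $D\le1$, the map $\Phi=\tilde F/(8\Lambda)$ satisfies (\ref{eq:contr}) and (\ref{eq:discr}) with $K=16\Lambda$. Finally,
\[
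\log(16\Lambda)=O\big(k\log m+J/m+\log(1/\epsilon)\big)=O(J\log m/m).\qedhere
\]
\end{proof}

For a fixed $\epsilon$, the hash of a signal is explicit and is computed from $d^{1+o(1)}$ records. We make no such claim for the extension $\tilde F$.

\section{Signals Hidden by Codes}\label{sec:4}

We now construct distant signals that every contractive invariant must nearly collapse. Their labels are computed from the leaf address by a chain of coding stages. A stage has $O(m)$ layers. It divides the squared distance in the representation by $m$, while the true distance decreases by a relative amount $O(2^{-m})$.

The following lemma converts labels into real values, with a few additional layers.

\begin{lemma}\label{lem:block}
Suppose that $J'\le J$ and $2^{J'}\ge3J$. Each label of an alphabet of size at most $2^J$ can be replaced by a block of $2^{J'}$ values, so that labelings $X,X'$ of height $J-J'$ become signals $\bar X,\bar X'\in[0,1]^d$ with
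\[
\rho(X,X')/90\le D(\bar X,\bar X')^2\le\rho(X,X').
\]
\end{lemma}

\begin{proof}
Let $n=2^{J'}$ and consider the $4^n$ blocks with values in $\{0,1/3,2/3,1\}$. By the entropy bound on Hamming balls, at most $2^n\,2^{0.47n}\,3^{n/10}\le2^{1.63n}$ of them are at a distance $\rho<1/10$ from a given one. A greedy choice gives at least $2^{0.37n}\ge2^J$ blocks at mutual distances $\rho\ge1/10$, hence with $D^2\ge1/90$. A tree permutation maps blocks onto blocks, which proves the first inequality. The second is obtained by permuting blocks without changing their internal order.
\end{proof}

\subsection{A coding stage}

Let $m\ge4$, $\Sigma=\F_2^m$ and $n=20m$. We fix binary matrices $\Gamma$ of size $n\times m$ and $R$ of size $n\times10m$ such that
\begin{itemize}
\item[--] $\Gamma a+Rr$ has at least $m$ non-zero coordinates, for all $a\ne0$ and all $r$;
\item[--] any $m$ rows of $R$ are linearly independent.
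\end{itemize}
They exist because at most $2^{6m}$ vectors of $\F_2^n$ have weight at most $m$. For uniform random matrices, the two conditions thus fail with probabilities at most $2^{11m+6m-20m}$ and $2^{6m-10m}$.

A stage receives an input $a\in\Sigma$ and reads $70m$ address bits, in the order
\[
r\in\F_2^{10m},\quad b_1,\,t_1,\,b_2,\,t_2,\,\dots,\,b_n,\,t_n\in\F_2,\quad w\in\F_2^n .
\]
We call $r,b$ the \emph{hidden} bits and $t,w$ the \emph{public} bits. The stage computes
\[
y=\Gamma a+Rr,\qquad z_l=y_l\,t_l+b_l\quad(1\le l\le n).
\]
Its output consists of the first $m$ coordinates of the product $wz$, where $\F_2^n$ is identified linearly with the field of $2^n$ elements. For fixed public bits, the output is a linear function of $(a,r,b)$. A \emph{strategy} is a rule which sets each hidden bit as a function of the public bits that precede it. The following lemma shows that a strategy can cancel the output on any $m$ prescribed branches, but only on a small proportion of all branches.

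\begin{lemma}\label{lem:stage}
\begin{enumerate}
\item[(a)] For fixed public bits and uniform hidden bits, the law of the output does not depend on $a$.
\item[(b)] Suppose that $a\ne0$, and that each public bit is uniform conditionally on all earlier bits. Whatever the choice of hidden bits, the output is non-zero with a probability at least $(1-2^{-m})^2$.
\item[(c)] For any $a$ and any set of at most $m$ public words, some strategy gives the output $0$ on all these words.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the vector $z$ is uniform. In (b), once $r$ is chosen there are at least $m$ indices with $y_l=1$. For each of them, $b_l$ is set before $t_l$, so $z_l=0$ has a conditional probability $1/2$. Hence $\Pr[z=0]\le2^{-m}$, and $wz$ is uniform if $z\ne0$.

For (c), let $I$ be the set of indices $l$ such that two of the words agree on $t_1,\dots,t_{l-1}$ and differ on $t_l$. These words form a prefix tree with at most $m$ leaves, so $|I|<m$. We can thus choose $r$ such that $y_l=0$ for all $l\in I$, and we set $b_l=0$ for these indices. If $l\notin I$, then on the given words $t_l$ is a function of $t_1,\dots,t_{l-1}$, so a strategy can set $b_l=y_lt_l$. This gives $z=0$.
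\end{proof}

The alternation of the bits $b_l$ and $t_l$ is essential in (c). It forces each coordinate of $y$ to be read through a branching at a different depth. This is why a stage gains a factor $m$ instead of a constant, which produces the factor $\log\log M$ in (\ref{eq:main}).

\subsection{Collapse of contractive invariants}\label{sec:lower}

We chain $k$ stages, the output of each one being the input of the next. An address of $70mk$ bits is written $(\beta,p)$, where $\beta$ gathers the hidden bits and $p\in\mathcal P$ the public bits. The final output $f(a,\beta,p)$ is linear in $(a,\beta)$. To any $\omega\in\Sigma^{\mathcal P}$ we associate the labeling
\[
X_\omega(\beta,p)=\big(p,\ \omega(p)+f(0,\beta,p)\big).
\]
For $a\in\Sigma$ and for a strategy $\theta$ of the whole chain, we define two elements of $\Sigma^{\mathcal P}$ by
\[
\omega_a(p)=f(a,0,p),\qquad c_\theta(p)=f(0,\theta(p),p).
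\]
We write $\langle\xi,\omega\rangle\in\F_2$ for the standard inner product of $\Sigma^{\mathcal P}$, and $|\xi|$ for the number of $p$ such that $\xi(p)\ne0$.

\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(a)] For all $\omega$ and $\theta$, we have $\rho(X_\omega,X_{\omega+c_\theta})=0$.
\item[(b)] For all $\omega$ and $a\ne0$, we have $\rho(X_\omega,X_{\omega+\omega_a})\ge(1-2^{-m})^{2k}$.
\item[(c)] If $\xi$ is orthogonal to every $c_\theta$ but not to every $\omega_a$, then $|\xi|\ge m^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $(\beta,p)\mapsto(\beta+\theta(p),p)$ is a tree permutation, and $X_{\omega+c_\theta}(\beta,p)=X_\omega(\beta+\theta(p),p)$. This proves (a).

For (b), let $(\beta,p)$ be uniform and let $(\beta+\delta,p')$ be its image by a given tree permutation. The labels $X_\omega(\beta,p)$ and $X_{\omega+\omega_a}(\beta+\delta,p')$ are equal only if $p'=p$ and $f(a,\delta,p)=0$. Each bit of $\delta$ depends only on earlier address bits. We can thus apply Lemma \ref{lem:stage}(b) to each stage in turn, conditionally on the previous ones. It gives $f(a,\delta,p)\ne0$ with a probability at least $(1-2^{-m})^{2k}$.

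We prove (c) by induction on $k$. For $k=0$ the set $\mathcal P$ has one element and $\xi\ne0$. For $k\ge1$, we write $p=(q,p')$, where $q$ is the public word of the first stage, and we mark with a prime the objects of the remaining chain. Strategies which vanish in the first stage, and afterwards unless the first public word is $q$, show that $\xi(q,\cdot)$ is orthogonal to every $c'_{\theta'}$. We call $q$ active if $\xi(q,\cdot)$ is not orthogonal to every $\omega'_{a'}$. In this case $|\xi(q,\cdot)|\ge m^{k-1}$.

Suppose that at most $m$ words are active, and let $a\in\Sigma$. Lemma \ref{lem:stage}(c) gives a strategy of the first stage whose output $a'(q)$ vanishes for all active $q$. We extend it by zero to a strategy $\theta$ of the chain. Then $(\omega_a+c_\theta)(q,\cdot)=\omega'_{a'(q)}$, so
\[
\langle\xi,\omega_a\rangle=\langle\xi,\omega_a+c_\theta\rangle=\sum_q\langle\xi(q,\cdot),\omega'_{a'(q)}\rangle=0 .
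\]
This holds for all $a$, which contradicts the hypothesis. More than $m$ words are thus active, and $|\xi|\ge m^k$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
We choose
\begin{equation}\label{eq:param}
m=\lceil\log M\rceil,\qquad k=\lfloor J/(140m)\rfloor,\qquad J'=J-70mk\ge J/2 .
\end{equation}
Since $M\le J+16$, we have $k\ge J/(280m)$ for large $J$, uniformly in $\epsilon$. Labels have $40mk+m\le J$ bits, so Lemma \ref{lem:block} applies. We fix $a\ne0$. Since $2^m\ge J/\log(1/\epsilon)$, we have $(1-2^{-m})^{2k}\ge2^{-4k2^{-m}}\ge\epsilon^{1/140}$. Lemma \ref{lem:chain}(b) then gives, for all $\omega$,
\begin{equation}\label{eq:far}
D(\bar X_\omega,\bar X_{\omega+\omega_a})^2\ge(1-2^{-m})^{2k}/90\ge\epsilon^2 .
\end{equation}

Let $\Phi$ satisfy (\ref{eq:contr}) and (\ref{eq:discr}). We expand $\Psi(\omega)=\Phi\bar X_\omega$ in the Walsh basis:
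\[
\Psi(\omega)=\sum_{\xi\in\Sigma^{\mathcal P}}\hat\Psi(\xi)\,(-1)^{\langle\xi,\omega\rangle}.
\]
By Lemma \ref{lem:chain}(a), $\hat\Psi(\xi)=0$ unless $\xi$ is orthogonal to every $c_\theta$. Let $\omega$ be uniform, and let $\omega^p$ be obtained by resampling $\omega(p)$. This modifies at most a proportion $1/|\mathcal P|$ of the labels, so (\ref{eq:contr}) and Parseval's formula give
\[
2\sum_\xi|\xi|\,\|\hat\Psi(\xi)\|^2=\sum_{p\in\mathcal P}\E\|\Psi(\omega)-\Psi(\omega^p)\|^2\le1 .
\]
With Lemma \ref{lem:chain}(c), it follows that
\[
\E\|\Psi(\omega+\omega_a)-\Psi(\omega)\|^2=4\sum_{\langle\xi,\omega_a\rangle=1}\|\hat\Psi(\xi)\|^2\le2\,m^{-k}.
\]
Comparing with (\ref{eq:discr}) and (\ref{eq:far}) yields $K^2\ge(1-2^{-m})^{2k}m^k/180\ge m^{k/2}/180$. For large $J$, this bounds $\log K$ from below by a constant times $J\log m/m$.
\end{proof}

\appendix
\numberwithin{equation}{section}

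\section{Proof of Theorem \ref{thm:hash}}\label{app:hash}

We first analyze one attempt to align two trees. We then repeat attempts to cross $W$ layers, and finally iterate over the whole depth. The two children of a node are treated as distinct objects, even when they are equal as trees.

Let $U,U'\in\T_j$, let $0\le j_0\le j$ be a target height, and let $h$ be a family of rank $i$. The \emph{matching walk} starts from $(U,U')$. At a pair of height $l+1>j_0$, it considers the two bijections between the children of the first tree and those of the second. It stops if neither preserves $h_l$. Otherwise it chooses uniformly a bijection which preserves $h_l$. It then selects a child of the first tree with a new fair coin, and moves to this child and its image. The expected ambiguity along a descent from $U$ is
\[
\mu_i(U)=\E\sum_{l=j_0+1}^{j}\kappa_i(U_l).
\]

\begin{lemma}\label{lem:walk}
For any $t>0$, the probability that the matching walk reaches the height $j_0$, averaged over $h$, is at least
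\[
2^{-t}\big(1-\tau_i(U,U')-\mu_i(U)/t\big).
\]
\end{lemma}

\begin{proof}
We first fix $h$. For a tree $U$ of any height at least $j_0$, let $P_U$ be the law of its record, restricted to the pairs of hashes at heights at least $j_0$. For such a restricted record $z$, let $\nu(z)$ be the number of pairs whose two entries are different.

Suppose that $U=\{A,B\}$ has height $l+1>j_0$. If $h_l(A)\ne h_l(B)$, then the first pair of $z$ identifies the child which was chosen, and the rest of $z$ has the law $P_A$ or $P_B$. If $h_l(A)=h_l(B)$, then the first pair is deterministic and the rest has the law $(P_A+P_B)/2$. By induction $P_U(z)\le2^{-\nu(z)}$, so
\[
Y_U(z):=-\log P_U(z)-\nu(z)\in[0,+\infty].
\]

We claim that the probability to reach $j_0$ is
\begin{equation}\label{eq:succ}
\pi(U,U')=\sum_zP_U(z)\,P_{U'}(z)\,2^{\nu(z)} .
\end{equation}
Both sides are $1$ at the height $j_0$. We verify that they satisfy the same recursion, with $U'=\{A',B'\}$. If no bijection preserves $h_l$, both vanish. If exactly one does, say $A\mapsto A'$ and $B\mapsto B'$, then both are the average of their values at $(A,A')$ and $(B,B')$. Indeed, the two probabilities contribute a factor $1/4$ and $2^{\nu(z)}$ contributes a factor $2$. If both bijections preserve $h_l$, then the four children have the same hash, and both sides are the average over the four pairs of children. This proves (\ref{eq:succ}).

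Let $e(U)$ be the expected value of $Y_U$ under $P_U$. It is the entropy of $P_U$ minus the expected value of $\nu$. Equation (\ref{eq:succ}) and Markov's inequality give
\begin{equation}\label{eq:markov}
\pi(U,U')=\sum_zP_{U'}(z)\,2^{-Y_U(z)}\ge2^{-t}P_{U'}(Y_U\le t)\ge2^{-t}\big(1-\TV(P_U,P_{U'})-e(U)/t\big).
\end{equation}
We have $e=0$ at the height $j_0$, and
\begin{equation}\label{eq:entropy}
e(U)\le\frac{e(A)+e(B)}2+1_{\{h_l(A)=h_l(B)\}}\,\TV(P_A,P_B).
\end{equation}
Indeed, if the two hashes differ, the first pair adds $1$ both to the entropy and to $\nu$. If they are equal, the entropy of $(P_A+P_B)/2$ exceeds the average of the two entropies by the mutual information between the coin and the sample. This information is at most $\TV(P_A,P_B)$ bits \cite{Lin}. To see it, draw the sample with probability $1-\TV(P_A,P_B)$ from the normalized common part $\min(P_A,P_B)$, which reveals nothing about the coin.

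We now average over $h$. The laws $P_A$ and $P_B$ depend only on hashes at heights below $l$, which are independent of $h_l$. Restricting a record does not increase the total variation. The last term of (\ref{eq:entropy}) thus has an expected value at most $\kappa_i(U)$, and $\E_he(U)\le\mu_i(U)$ by induction. Averaging (\ref{eq:markov}) proves the lemma.
\end{proof}

The next lemma crosses $W$ layers at the cost of $N$ ranks.

\begin{lemma}\label{lem:round}
Let $T,T'\in\T_j$ and $i\ge N$, with $\tau_i(T,T')\le1/4$. Set $j_0=\max(j-W,0)$. There exists a random pair $(U,U')$ of trees of a same height at most $j$, such that
\begin{enumerate}
\item[(a)] $\tau_{i-N}(U,U')\le1/4$ always;
\item[(b)] $\rho(T,T')\le\E\,\rho(U,U')$;
\item[(c)] the height is $j_0$ with a probability at least $3/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
We make attempts of ranks $r=i,i-1,\dots,i-N+1$, until the height $j_0$ is reached. The attempt of rank $r$ draws a new family $h$ of rank $r$ and runs the matching walk from the current pair, with one more stopping rule. Before a move to the height $l$, it stops if there is a \emph{false collision}. This means that some child $A$ of the first tree and some child $A'$ of the second satisfy
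\[
h_l(A)=h_l(A')\quad\text{and}\quad\tau_{r-1}(A,A')>1/4 .
\]
Let $(U,U')$ be the final pair.

If the attempt of rank $r$ starts with $\tau_r\le1/4$, then all the pairs that it visits satisfy $\tau_{r-1}\le1/4$. This follows from $\tau_{r-1}\le\tau_r$ for the initial pair, and from the new rule for the others. By induction and monotonicity we get (a).

The decision to move and the choice of bijection are made before the coin is tossed. By (\ref{eq:rho}), the average of $\rho$ over the two matched pairs is at least its value on the parents. A move therefore does not decrease $\rho$ in conditional expectation. There are at most $W$ moves, which proves (b).

To prove (c), we call an attempt of rank $r$ \emph{light} if $\mu_r\le m/8$ at the first tree of its initial pair, and \emph{heavy} otherwise. During this attempt, the pair reached at the height $l+1$ is independent of $h_l$. By (\ref{eq:u}), two trees with $\tau_{r-1}>1/4$ have the same hash of rank $r$ with a probability at most $(3/4)^\lambda$. A false collision thus occurs with a probability at most
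\[
4W(3/4)^{7m}\le4W^{-1.9}\le W^{-1/2}/4 .
\]
Lemma \ref{lem:walk} with $t=m/2$ shows that, conditionally on the past, a light attempt reaches $j_0$ with a probability at least $W^{-1/2}/2-W^{-1/2}/4$. At most one attempt reaches $j_0$, so the expected number of light attempts is at most $4\sqrt W\le4W/m$.

The moves of the first tree are decided by independent fair coins. We continue them after the last attempt, which defines a descent $(T_l)_l$ from $T$. Conditionally on everything that precedes an attempt, the remaining coins are still independent and fair. Let $\bar\mu_r$ be the initial value of $\mu_r$ in the attempt of rank $r$, with $\bar\mu_r=0$ if this attempt is not made. Then (\ref{eq:budget}) gives
\[
\sum_r\E\,\bar\mu_r\le\sum_r\E\sum_{l=j_0+1}^j\kappa_r(T_l)\le W .
\]
The expected number of heavy attempts is thus at most $8W/m$.

If $j_0$ is not reached then all $N$ attempts are made. By Markov's inequality, this has a probability at most $12W/(mN)\le1/4$.
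\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hash}]
Suppose that $\tau_k(T,T')\le1/4$, and let $n=\lceil J/W\rceil$. Since $k=N(2n+s)$, we can apply Lemma \ref{lem:round} successively $2n+s$ times. The final pair satisfies $\tau_0(U,U')\le1/4$ and $\rho(T,T')\le\E\,\rho(U,U')$.

If at least $n$ of these rounds reach their target, then $U$ and $U'$ have height $0$. Since $\tau_0=\rho\in\{0,1\}$ at this height, they are equal. Otherwise, at least $n+s$ rounds fail. Each round fails with a conditional probability at most $1/4$, so a union bound over sets of $n+s$ rounds gives
\[
\rho(T,T')\le2^{2n+s}\,4^{-(n+s)}=2^{-s}.
\]
Hence $\rho(T,T')>2^{-s}$ implies $\tau_k(T,T')>1/4$, and then $u_{k+1}(T,T')\ge1-(3/4)^\lambda\ge1/2$ by (\ref{eq:u}).
\end{proof}

\section{Proof of the Lower Bounds in Theorem \ref{thm:order}}\label{app:order}

For either class of coefficients, we write $T\equiv_iT'$ if all coefficients of order strictly less than $i$ agree on $T$ and $T'$. The relation $\equiv_0$ always holds. We have
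\begin{equation}\label{eq:congr}
A\equiv_iA'\ \text{ and }\ B\equiv_iB'\quad\Longrightarrow\quad\{A,B\}\equiv_i\{A',B'\}.
\end{equation}
To verify it, condition on the first step of the descent. The arguments of $\phi$ at this height, if there are any, are the same in both trees. Once they are fixed, what remains is a coefficient of the chosen child, of order less than $i$.

Both constructions below are chains of $k$ stages, followed by the blocks of Lemma \ref{lem:block}. We denote by $Y_i(p,a)$ the subtree in which $i$ stages remain, where $p$ is the part of the label which is already written and $a$ is the input of the next stage. We prove by induction on $i$ that
\begin{equation}\label{eq:claim}
Y_i(p,a)\equiv_iY_i(p,a')\quad\text{for all }p,a,a'.
\end{equation}
The case $i=0$ is trivial. The case $i=k$ shows that an order at least $k$ is needed to separate the signals generated by two different inputs.

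\paragraph{Gated coefficients.}
We use the chain of Section \ref{sec:lower} with the parameters (\ref{eq:param}). The input $a$ generates the signal $\bar X_{\omega_a}$, which is at a distance at least $\epsilon$ from $\bar X_0$ if $a\ne0$, by (\ref{eq:far}).

Suppose that (\ref{eq:claim}) holds for $i$. Consider a node in the first stage of $Y_{i+1}(p,a)$, including the roots of the subtrees $Y_i$. By (\ref{eq:congr}), its class for $\equiv_i$ depends only on $p$, on its height and on the public bits of its address. In a gated coefficient of order $i$, all arguments of $\phi$ within this stage are thus determined by the public word $q$ of the stage. Conditionally on $q$, the coefficient is the average of $C_q(Y_i(pq,a''))$ over the output $a''$ of the stage, for a function $C_q$ which does not depend on $a$. By Lemma \ref{lem:stage}(a), the law of $a''$ does not depend on $a$ either. This proves (\ref{eq:claim}) for $i+1$, and hence $\gord_J(\epsilon)\ge k\ge J/(280m)$.

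\paragraph{Plain coefficients.}
We use a stage of three layers, with an input $a\in\F_2$. It reads the bits $r,b,t$ in this order, appends $(t,rt+b)$ to the label, and outputs $a+r$. The output of the last stage is also appended to the label. With $k=\lfloor(J-\log(3J))/3\rfloor$ stages, labels have $2k+1\le J$ bits and Lemma \ref{lem:block} applies.

We first bound the distance between the labelings generated by $a=0$ and $a=1$. Consider a tree permutation and a uniform address. If the permutation flips none of the bits $r$ of this address, then the final outputs differ. Otherwise, consider the first stage in which it flips $r$, and let $\delta$ be the amount that it adds to $b$. This stage and $\delta$ are determined before $t$ is read. The labels can agree only if $t$ is not flipped and $t=\delta$, which has a conditional probability at most $1/2$. Hence $\rho\ge1/2$, and $D^2\ge1/180\ge\epsilon^2$.

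Suppose that (\ref{eq:claim}) holds for $i$, and consider a plain coefficient of order $i$ of $Y_{i+1}(p,a)$. If it is computed at a height $l$ at least equal to that of the subtrees $Y_i$, then by (\ref{eq:congr}) the arguments of $\phi$ at each address do not depend on $a$. If $l$ is smaller, or if the coefficient has order $0$, then it is an average of one function over the eight subtrees $Y_i$. The map $(r,b,t)\mapsto(t,rt+b,a+r)$ is a bijection of $\F_2^3$, so this family of subtrees does not depend on $a$. This proves (\ref{eq:claim}) for $i+1$, and hence $\ord_J(\epsilon)\ge k\ge J/3-\log J$ for large $J$. \qed

\end{document}
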